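# Exact Ex Post Truthfulness at the Optimal Regret Rate for Partial Revelation Mechanisms with Private Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial revelation mechanism asks each agent which of finitely many sets contains its type. For general multidimensional types, nearly efficient mechanisms of this kind have offered only approximate incentive compatibility. We show that exact incentives are possible when each agent's partition is drawn at random and shown to that agent alone. We assume risk-neutral agents with quasi-linear utility. Truthful answers then form an ex post equilibrium, in expectation over the mechanism's coins, and hence a minimax-regret equilibrium in which no agent has any regret.

For $n\ge2$ agents, $m\ge2$ outcomes, values in $[0,1]$, and one round with $k\ge2$ possible answers per agent, the minimax welfare regret is $\sqrt n\,k^{-1/(m-1)}$, up to factors polynomial in $m$. The lower bound holds even for agents who never lie. In particular, for fixed $m$, one yes/no question per agent gives exact truthfulness and vanishing loss per agent. If the questions are public and $m\ge3$, the regret is $\Omega(n)$ for every $k$.

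We also prove a revelation principle for arbitrary objectives. With finitely many outcomes and values linear in a type from a compact convex set, every dominant-strategy, ex post rational mechanism with bounded payments can be approximated, under a spanning condition, by an exactly truthful one in which each agent reveals $O(\log(1/\varepsilon))$ bits.

## 1 Introduction

Agents that act for people and organizations rarely have a complete utility function at hand. They can usually answer a simple question, such as whether one option is worth twenty dollars more than another. The standard general-purpose mechanism, VCG, demands much more: an exact value for every outcome.

Hyafil and Boutilier [15] proposed a framework for mechanisms that ask for less. Uncertainty about types is *strict*, meaning that there is no probabilistic prior. Each agent reports a *partial type*, a set containing its true type, and both the agents and the designer minimize maximum regret. They closed by asking for general VCG-like mechanisms with partial revelation, for a treatment of continuous type spaces, and for the tradeoff between communication and the value of the mechanism.

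This program met an obstacle. Finitely many partial types cannot support a nontrivial dominant-strategy implementation of the classical kind on unrestricted domains, and relaxing to Bayes-Nash implementation does not remove the difficulty [17]. Later mechanisms therefore bounded the gain from lying instead of eliminating it [16, 17].

In this paper we remove the obstacle with one change to the model: the designer draws each agent's partition at random and keeps it from the other agents. Truthful answering is then exactly optimal for every profile of types, provided the others also answer truthfully. The only probabilities an agent uses are those of the designer's own coins.

Our first result determines the tradeoff for social welfare. With $n$ agents, a fixed number $m$ of outcomes and $k$ possible answers, the minimax regret of exactly truthful one-round mechanisms is $\Theta(\sqrt n\,k^{-1/(m-1)})$. This is also the rate when incentives are ignored. So for fixed $m$, incentives cost only a constant factor, at every population size and at every level of precision down to a single bit. The mechanism is explicit. It draws two finalists from a logit distribution over noisy scores and chooses between them by a majority vote on ballots that it generates itself.

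Our second result covers other objectives, such as revenue. In linear environments with compact convex type spaces, private questions with finitely many answers approximate any full-revelation mechanism that is truthful, ex post rational and has bounded payments. The incentive and participation constraints continue to hold exactly.

Section 2 gives background. Section 3 defines the mechanisms, states the result on welfare, and shows why privacy is needed. Section 4 proves the result on welfare, and Section 5 treats general objectives.

## 2 Background

### 2.1 Mechanism Design and Minimax Regret

There are $n$ agents and outcomes $O=\{1,\dots,m\}$. Agent $i$ has a type $\theta_i\in\Theta_i$ that determines its value for each outcome. Its utility is its expected value less its expected payment. Until Section 5 we take $\Theta_i=[0,1]^m$, so the value of a lottery $x\in\Delta(O)$ is $\theta_i\cdot x$. We write $\mathbf 1$ for the all-ones vector and $e_o$ for a unit vector.

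A *strict prior* is a set $T\subseteq\Theta=\times_i\Theta_i$. Fix the strategies of the other agents. The *max regret* of a strategy is the most the agent could gain by deviating from it, over all types of the others consistent with $T$. In a *minimax-regret equilibrium*, every agent minimizes this quantity [15]. In an *ex post equilibrium* it is zero, so an ex post equilibrium is a minimax-regret equilibrium for every $T$.

The designer also minimizes max regret. Let $W=\sum_i\theta_i$. If a mechanism produces the expected lottery $X(\theta)$, its *welfare regret* is
$$\sup_{\theta\in\Theta}\Big[\max_o W(o)-W\cdot X(\theta)\Big].$$

### 2.2 Limited Revelation

For one-dimensional types, finitely many messages are compatible with dominant strategies and small loss [5, 6]. For unrestricted types, Roberts' theorem [21] leads to the negative results of [17]. Work on preference surveys faces a similar difficulty. A binary referendum is truthful, but pooling answers about three or more alternatives generally is not [8, 24].

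Fadel and Segal [10] study the extra communication that incentives require. For interactive auctions, ex post implementation can be exponentially cheaper than dominant-strategy implementation [9, 20]. The closest positive result to ours is that of Rubinstein and Zhao [22]. They use hidden coins to run any truthful auction for a *single* buyer with few bits *in expectation*, over an unbounded number of rounds. We have many agents sharing one outcome, a single round, and a fixed bound on the number of answers.

### 2.3 Random Questions

Eliciting a value by a random price goes back to Becker, DeGroot and Marschak [3], and it gives one-bit protocols for selling one item to one buyer [1]. When agents answer sincerely, independent random questions are known to estimate welfare or means accurately in large populations [4, 11, 23]. Our concern is to pool such answers without creating any incentive to lie.

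We borrow four tools: the logit rule [14], dithered quantization [13], piecewise linear extensions of submodular functions [18, 19], and the representation of smooth functions as mixtures of hinge functions [2, 7].

## 3 Mechanisms with Private Questions

### 3.1 Definition

**Definition 1** A *question* for agent $i$ is a partition of $\Theta_i$ into finitely many nonempty sets, called *answers*. A *$k$-answer mechanism* draws questions $q_1,\dots,q_n$ independently, each with at most $k$ answers, and shows $q_i$ to agent $i$ only. The agents simultaneously give answers $s_1,\dots,s_n$. The mechanism then uses a lottery $x(q,s)$ and bounded payments $p_i(q,s)$.

The *truthful* answer $s(q_i,\theta_i)$ is the one containing $\theta_i$. All maps are assumed measurable. If a mechanism tosses further coins, $x$ and $p$ denote expectations over them. With fixed questions, this is a direct partial revelation mechanism in the sense of [15]. We limit what the agents reveal; the questions themselves may contain real numbers.

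**Definition 2** A mechanism is *ex post incentive compatible (IC)* if, for every agent $i$, profile $\theta$ and question $q_i$, the truthful answer maximizes
$$\mathbb E_{q_{-i}}\big[\theta_i\cdot x(q,s_i,s_{-i})-p_i(q,s_i,s_{-i})\big] \tag{1}$$
over $s_i$, where $s_j=s(q_j,\theta_j)$ for $j\neq i$. It is *ex post rational (EPR)* if this maximum is always nonnegative.

An agent who has seen its question and knows all the other types therefore wants to participate and to answer truthfully. We do not require truth to be optimal against arbitrary answering strategies of the others.

### 3.2 The Optimal Regret

**Theorem 1** *There are absolute constants $c,C>0$ such that the following hold for all $n,m,k\ge2$, with $\Theta_i=[0,1]^m$.*

*(a) Some ex post IC, EPR, $k$-answer mechanism with nonnegative payments has welfare regret at most*
$$C\,m^3\ln m\cdot\sqrt n\,k^{-1/(m-1)}.$$
*For $k=2$, regret at most $8m^2\ln m\cdot\sqrt n$ is attained by asking each agent whether $\theta_i(o)-\theta_i(o')\ge t$, for a random pair $o,o'$ and a random price $t$.*

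*(b) Every $k$-answer mechanism has welfare regret at least*
$$c\,m^{-3/2}\cdot\sqrt n\,k^{-1/(m-1)}$$
*under truthful answers. This holds without incentive constraints, and even if the questions are arbitrarily correlated.*

The proof is in Section 4.

### 3.3 The Need for Privacy

If all questions are public, truth must be optimal for every realization of $q$, with no expectation in (1). Call such a mechanism *publicly IC*. This class contains all randomized dominant-strategy mechanisms with fixed finite partitions. The following complement to Theorem 1 is in the spirit of [17]. Its proof adapts an idea from Gibbard's analysis of lotteries without money [12].

**Proposition 1** *There is an absolute $c>0$ such that, for $n\ge2$, $m\ge3$ and every finite $k$, every publicly IC $k$-answer mechanism has welfare regret at least $cn$.*

*Proof.* Consider types $(\frac12+y_1,\frac12+y_2,\frac12,0,\dots,0)$ with $y$ in the square $(-\frac12,\frac12)^2$. Fix $q$, and let $X\in\mathbb R^2$ list the probabilities of outcomes 1 and 2. The utility of an answer is affine in $y$, with gradient $X$. Hence there is a finite set of lines off which $X$ is locally constant in each agent's $y$. When an agent crosses one line in the direction of its normal $a$, $X$ jumps by $\lambda a$ for some $\lambda\ge0$.

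Suppose a second agent crosses a line whose normal $b$ is not parallel to $a$. The mixed second difference of $X$ is a multiple of both $a$ and $b$, so it is zero. Thus, off the lines, $\lambda$ depends on any other agent's $y$ only through $a\cdot y$.

Form two groups of $n'=\lfloor n/2\rfloor$ agents, and give any remaining agent the zero type. When the groups have common parameters $u$ and $v$, the best outcome is given by the largest of $z_1,z_2,0$, where $z=u+v$. Let $\Gamma$ be the union of the three rays on which the largest is tied. The best outcome wins by at least $n'\min\{1,\mathrm{dist}(z,\Gamma)\}$.

Let $v_0=(0,-\frac18)\in\Gamma$. Let $D$ be the disc of radius $\delta$ about $v_0$, and let $N$ be the set of points of the square farther than $5\delta$ from $\Gamma$. The set $\Gamma$ contains no full chord of the square. By compactness of the set of directions, we can therefore fix an absolute $\delta\in(0,\frac1{100})$ such that every line meeting $D$ meets $N$ in length at least $2\delta$.

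Draw $u$ uniformly within distance $\delta$ of $(-3\delta,0)$. Move the agents of the first group, one at a time, from $u$ to $u+(6\delta,0)$, and let $G(v)$ be the resulting increase in the probability of outcome 1. Almost surely the agents cross the lines one at a time. Then $G$ is almost everywhere a finite sum of nonnegative functions, each depending on a single linear form $a\cdot v$. By Fubini's theorem and the choice of $\delta$,
$$\int_DG\le\int_NG.$$

Let $\varepsilon$ be the regret and $\eta=\varepsilon/(n'\delta)$. For $v\in D$ the best outcome changes from 3 to 1, and for $v\in N$ it does not change. All these margins are at least $n'\delta$. Hence $\mathbb EG\ge1-2\eta$ on $D$ and $\mathbb EG\le\eta$ on $N$. This gives $\pi\delta^2(1-2\eta)\le\eta$, so $\eta$ is at least an absolute constant. ∎

## 4 Welfare Maximization

Suppose an agent is asked to compare outcomes 1 and 2, and its answer raises the score of 1 and lowers that of 2. In general this also changes the probability of outcome 3. The best answer then depends on the agent's value for 3, which it was not asked about.

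We cancel this side effect by also letting the answer influence a runoff. To the other agents, who do not know the question, the agent's runoff ballot looks like a fair coin. So the cancellation does not disturb their incentives.

### 4.1 Pooling the Answers

Identify each pair $o<o'$ with the vector $a=e_o-e_{o'}$. For $\tau>0$ and $u\in\mathbb R^m$, define
$$\Phi(u)=\tau\ln\sum_oe^{u_o/\tau},\qquad F=\nabla\Phi,\qquad \lambda_a=F_oF_{o'}/\tau .$$
The vector $F(u)$ is the logit lottery. We use the standard facts
$$DF=\sum_a\lambda_a\,aa^{\top},\qquad \Phi(u+t\mathbf 1)=\Phi(u)+t,\qquad u\cdot F(u)\ge\max_ou_o-\tau\ln m. \tag{2}$$

**Definition 3** An *encoding* with parameters $B,\gamma,\sigma>0$ consists of a distribution over questions and, for each question $q$ and answer $s$, a positive probability density $g_{q,s}$ on $\mathbb R^m$ and a function $\kappa_{q,s,a}$ on $\mathbb R^m$ for each pair $a$. It must satisfy four conditions.

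- **(E1)** $|\kappa_{q,s,a}|\le B\,g_{q,s}$.
- **(E2)** $\mathbb E_q\,\kappa_{q,s(q,\theta),a}\equiv0$ for every type $\theta$ and pair $a$.
- **(E3)** For every $\tau>0$ there are bounded prices $P_{q,s}(v)$ such that, for all $q,\theta$ and $v\in\mathbb R^m$, the truthful answer maximizes $\theta\cdot Y_{q,s}(v)-P_{q,s}(v)$, where
$$Y_{q,s}(v)=\int\Big[F(v+u)\,g_{q,s}(u)+\sum_a\lambda_a(v+u)\,\kappa_{q,s,a}(u)\,a\Big]du .$$
- **(E4)** For every $\theta$, if $q$ is drawn and then $u\sim g_{q,s(q,\theta)}$, then $\mathbb Eu-\gamma\theta$ is a multiple of $\mathbf 1$, and $\mathbb E\|u-\mathbb Eu\|_2^2\le\sigma^2$.

Let $S$ be a sum of $n$ independent fair signs, and put $\iota=\mathbb E|S|/n$. Since $\mathbb ES^2=n$ and $\mathbb ES^4\le3n^2$, Hölder's inequality gives $1/\sqrt{3n}\le\iota\le1$. Given an encoding, the **runoff mechanism** sets $\tau=B/\iota$ and proceeds as follows.

1. Ask each agent $j$ an independent question $q_j$, and receive its answer $s_j$.
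2. Independently for each $j$, draw a score vector $u_j\sim g_{q_j,s_j}$. For each pair $a$, draw a ballot $w_{ja}\in\{\pm1\}$ with conditional mean $\kappa_{q_j,s_j,a}(u_j)/(B\,g_{q_j,s_j}(u_j))$.
3. Draw two finalists independently from $F(U)$, where $U=\sum_ju_j$. If they coincide, choose that outcome. Otherwise they form a pair $a=e_o-e_{o'}$. Choose $o$ or $o'$ according as $M_a=\mathrm{sgn}\sum_jw_{ja}$ is $1$ or $-1$, and toss a fair coin if it is $0$.
4. Charge agent $i$ the amount $P_{q_i,s_i}(V_i)-\min_sP_{q_i,s}(V_i)$, where $V_i=\sum_{j\ne i}u_j$.

**Lemma 1** *The runoff mechanism is ex post IC and EPR, has nonnegative payments, and has welfare regret at most $(\sqrt3\,B\ln m+2\sigma)\sqrt n/\gamma$.*

*Proof.* Given the scores and ballots, step 3 produces the lottery
$$F(U)+\tau\sum_aM_a\,\lambda_a(U)\,a. \tag{3}$$

Fix $\theta$, an agent $i$, its question $q_i$ and any answer $s_i$, and let the others be truthful. For $j\ne i$, the pair $(u_j,w_{ja})$ has joint density
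$$\tfrac12\,\mathbb E_{q_j}\big[g_{q_j,s_j}(u)+w\,\kappa_{q_j,s_j,a}(u)/B\big].$$
By (E2) this does not depend on $w$. So for each $a$, the other agents' ballots are independent fair signs, independent of all the scores and of $w_{ia}$. It follows that
$$\mathbb E[M_a\mid u_1,\dots,u_n,w_{ia}]=\iota\,w_{ia}.$$
Since $\tau\iota=B$, the expectation of (3) is $\mathbb E\,Y_{q_i,s_i}(V_i)$.

The law of $V_i$ does not depend on $s_i$, so (E3) gives ex post IC. By (E1) and $\tau\ge B$, every $Y_{q,s}(v)$ is a nonnegative vector. For each $v$, the cheapest answer therefore has nonnegative utility after step 4, and the truthful answer does at least as well. This gives EPR.

When everyone is truthful, the same argument shows that the expected lottery is $\mathbb EF(U)$. Put $Z=U-\mathbb EU$. By (E4), $U-Z$ differs from $\gamma W$ by a multiple of $\mathbf 1$. Then (2) gives
$$\gamma\big(\max_oW(o)-W\cdot F(U)\big)\le\tau\ln m+2\|Z\|_\infty .$$
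Finally, $\tau\le B\sqrt{3n}$ and $\mathbb E\|Z\|_\infty\le\sigma\sqrt n$. ∎

### 4.2 One Yes/No Question

Let $q=(b,t)$, where $b$ is a uniformly random pair and $t$ is uniform on $(-1,1)$. The truthful answer is $s=1$ if $b\cdot\theta\ge t$, and $s=-1$ otherwise. Thus $\mathbb E[s\mid b]=b\cdot\theta$.

Let $\rho(u)=2^{-m}e^{-\|u\|_1}$, apply $\mathrm{sgn}$ coordinatewise, and set
$$g_{q,s}(u)=\Big(1+\frac s4\,b\cdot\mathrm{sgn}(u)\Big)\rho(u),\qquad \kappa_{q,s,a}(u)=\frac s4\big(m\,\mathbb 1[a=b]-a\cdot b\big)\rho(u).$$

**Lemma 2** *This is an encoding with $B=m/2$, $\gamma=1/(2(m-1))$ and $\sigma=\sqrt{2m}$.*

*Proof.* We have $g_{q,s}\ge\rho/2$ and $|\kappa_{q,s,a}|\le m\rho/4$, which gives (E1).

Since $\sum_bbb^\top=mI-\mathbf 1\mathbf 1^\top$ and $a\cdot\mathbf 1=0$,
$$\sum_b(b\cdot\theta)\big(m\,\mathbb 1[a=b]-a\cdot b\big)=m\,a\cdot\theta-m\,a\cdot\theta=0.$$
This is (E2).

For (E3), put $\Lambda_a(v)=\int\lambda_a(v+u)\rho(u)\,du>0$. As $\nabla\rho=-\rho\,\mathrm{sgn}$, integration by parts and (2) give
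$$\int F(v+u)\,\big(b\cdot\mathrm{sgn}(u)\big)\rho(u)\,du=\sum_a(a\cdot b)\,\Lambda_a(v)\,a .$$
These terms cancel against the corresponding terms of $\kappa$, leaving
$$Y_{q,s}(v)=\int F(v+u)\rho(u)\,du+\frac{sm}4\,\Lambda_b(v)\,b .$$
The answer now moves probability only between the two outcomes named in the question. Take $P_{q,s}(v)=\frac{sm}4\Lambda_b(v)\,t$. The part of the utility that depends on $s$ is $\frac{sm}4\Lambda_b(v)(b\cdot\theta-t)$, which the truthful answer maximizes.

For (E4), the density $g_{q,s}$ has mean $sb/4$ and satisfies $\int\|u\|_2^2\,g_{q,s}=2m$. Averaging the mean over $q$ gives $(m\theta-(\mathbf 1\cdot\theta)\mathbf 1)/(2m(m-1))$. ∎

By Lemma 1, the regret is at most
$$(m-1)\big(\sqrt3\,m\ln m+4\sqrt{2m}\big)\sqrt n\le8m^2\ln m\cdot\sqrt n .$$

### 4.3 Finer Questions

Put $d=m-1$, and identify $\mathbb R^d$ with the vectors of $\mathbb R^m$ whose last coordinate is zero. Let $\bar\theta=\theta-\theta(m)\mathbf 1\in[-1,1]^d$, and fix $h=1/L$ for an integer $L\ge1$.

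A question is a grid $q+h\mathbb Z^d$, with $q$ uniform on $[0,h)^d$. The truthful answer $s=(y,\pi)$ has two parts:

- the grid point $y$ for which $\xi=\bar\theta-y$ lies in $[0,h)^d$;
- the order $\pi$ with $\xi_{\pi(1)}\ge\dots\ge\xi_{\pi(d)}$, with ties broken by index.

There are at most $(2L+1)^d\,d!\le(3Ld)^d$ answers. For every $\theta$, the offset $\xi$ is uniform on $[0,h)^d$.

Set $\pi(m)=m$, $y_0=y$ and $y_\ell=y_{\ell-1}+he_{\pi(\ell)}$, so that $y_m=y+h\mathbf 1$. The answer places $\bar\theta$ in the simplex with vertices $y_0,\dots,y_d$. These simplices form the standard (Freudenthal) triangulation of the grid.

**Lemma 3** *These questions admit an encoding with $B=30h$, $\gamma=1$ and $\sigma=\sqrt3\,m^{3/2}h$.*

*Proof.* For a function $f$ and a finite signed measure $\mu$, write $f[\mu](v)=\int f(v+z)\,d\mu(z)$. Let $\delta_y$ denote a point mass and $*$ convolution.

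*Step 1: a truthful menu.* For $v\in\mathbb R^m$, define a vector $Y^0_s(v)$ and an affine function $A_s$ by
$$Y^0_s(v)_{\pi(\ell)}=\frac{\Phi(v+y_\ell)-\Phi(v+y_{\ell-1})}h\quad(1\le\ell\le m),$$
$$A_s(z)=\Phi(v+y)+Y^0_s(v)\cdot(z-y).$$
The coordinates of $Y^0_s(v)$ sum to one, and $A_s$ agrees with $\Phi(v+\cdot)$ at each $y_\ell$.

We claim that $\psi=\Phi(v+\cdot)-A_s$ is nonnegative on $y+h\mathbb Z^m$. We use the greedy argument for submodular functions [18, 19]. Extend the chain to all integers $\ell$ by $y_{\ell+m}=y_\ell+h\mathbf 1$; then $\psi$ vanishes along it. For a lattice point $z$, consider the coordinatewise minima $z\wedge y_\ell$. They equal $y_\ell$ for small $\ell$ and $z$ for large $\ell$.

Whenever $z\wedge y_\ell$ moves, it takes the same step $he_o$ as $y_\ell$. It starts from a point with the same $o$th coordinate and weakly smaller other coordinates. Since $F_o$ decreases in the other coordinates, $\psi$ increases by at least $\psi(y_\ell)-\psi(y_{\ell-1})=0$. Hence $\psi(z)\ge0$, as claimed.

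If $s'$ is the truthful answer, it follows that $A_s\le A_{s'}$ at the vertices of the simplex of $s'$, and therefore at $\bar\theta$. Use the bounded prices
$$P^0_s(v)=Y^0_s(v)\cdot y-\Phi(v+y)+\Phi(v).$$
The utility of answer $s$ is then $\theta(m)+A_s(\bar\theta)-\Phi(v)$, so truth is optimal for every $v$.

*Step 2: writing the menu in terms of pairs.* Let $\eta(r)$, $0\le r\le1$, traverse the polygonal path through the points $y_\ell-y$. This path depends only on $\pi$. Put
$$H(r,t)=t\,\eta(r)+(1-t)\,rh\mathbf 1\in[0,h]^m,\qquad I_o(t)=\frac1h\int_0^1F_o(v+y+H)\,\partial_rH_o\,dr .$$
Then $I(0)=F(v+y)$ and $I(1)=Y^0_s(v)$. Differentiate in $t$ and integrate by parts in $r$, noting that $\partial_tH=0$ at $r=0$ and $r=1$. By (2),
$$I'(t)=\sum_aa\int_0^1\lambda_a(v+y+H)\,\omega_a\,dr,\qquad \omega_a=\frac{\partial_tH_o\,\partial_rH_{o'}-\partial_tH_{o'}\,\partial_rH_o}{h},$$
where $a=e_o-e_{o'}$. We have $|\partial_tH_o|\le h$ and $\int_0^1|\partial_rH_o|\,dr=h$. So the image $\mu_{\pi,a}$ of $\omega_a\,dr\,dt$ under $H$ is a signed measure on $[0,h]^m$ with total variation at most $2h$, and
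$$Y^0_s=F[\delta_y]+\sum_a\lambda_a[\delta_y*\mu_{\pi,a}]\,a. \tag{4}$$

*Step 3: averaging over the grid.* The piecewise linear interpolant of $\Phi(v+\cdot)$ is $z\mapsto\sum_{y'}\Phi(v+y')\chi(z-y')$. Here $y'$ ranges over the grid, and $\chi\ge0$ is the hat function of the triangulation, supported in $[-h,h]^d$.

The average of the interpolant over $q$ is $\Phi[\alpha](v+z)$, where $\alpha$ has density $h^{-d}\chi(-\,\cdot)$ on $\mathbb R^d$. Interpolation reproduces affine functions, so $\alpha$ is a probability measure with mean zero. The interpolants are uniformly Lipschitz and almost surely differentiable at $\bar\theta$, so we may differentiate under the expectation:
$$\mathbb E_q\,Y^0_{s(q,\theta)}=F[\delta_{\bar\theta}*\alpha].$$
Differentiation gives the first $d$ coordinates of this identity. The last follows because both sides sum to one.

Let $\beta$ be the law of $-\xi$, and let $\nu_a=\mathbb E[\delta_{-\xi}*\mu_{\pi,a}]$. Since $\pi$ is a function of the uniform vector $\xi$, neither measure depends on $\theta$. Averaging (4), with $y=\bar\theta-\xi$, now gives
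$$F[\alpha]=F[\beta]+\sum_a\lambda_a[\nu_a]\,a. \tag{5}$$

*Step 4: the encoding.* Let $\rho_h$ be the density on $\mathbb R^m$ proportional to $\exp(-\|u-\mathbb E\xi\|_1/(mh))$. Define
$$g_{q,s}=\delta_y*\alpha*\rho_h,\qquad \kappa_{q,s,a}=\delta_y*(\mu_{\pi,a}*\beta-\nu_a)*\rho_h .$$

The measures $\alpha$, $\mu_{\pi,a}*\beta$ and $\nu_a$ are supported in $[-h,h]^m$. A shift by a vector in that cube changes $\rho_h$ by a factor between $1/e$ and $e$. Hence $|\kappa_{q,s,a}|\le4e^2h\,g_{q,s}\le30h\,g_{q,s}$, which is (E1).

Under truthful answers, the expectation of $\kappa_{q,s,a}$ is $\delta_{\bar\theta}*(\nu_a*\beta-\beta*\nu_a)*\rho_h=0$, which is (E2).

By (5) and then (4),
$$Y_{q,s}=F[\delta_y*\beta*\rho_h]+\sum_a\lambda_a[\delta_y*\mu_{\pi,a}*\beta*\rho_h]\,a=Y^0_s[\beta*\rho_h].$$
This is an average of the truthful menus of Step 1, so the prices $P^0_s[\beta*\rho_h]$ give (E3).

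Finally, $u$ has mean $\bar\theta$, and each coordinate has variance at most $h^2/12+h^2+2m^2h^2\le3m^2h^2$. This is (E4). ∎

*Proof of Theorem 1(a).* Let $K=k^{1/d}$. If $K\ge3d$, take $L=\lfloor K/(3d)\rfloor$. There are then at most $k$ answers, and $h\le6d/K$. Lemmas 1 and 3 give regret $O(m^{3/2}h\sqrt n)=O(m^{5/2}\sqrt n/K)$. If $K<3d$, the yes/no mechanism has regret at most $8m^2\ln m\sqrt n\le24m^3\ln m\sqrt n/K$. ∎

### 4.4 The Lower Bound

We show that a mechanism with small regret can estimate the sum of many agents' types from their answers, and that $k$ answers do not determine this sum accurately.

*Proof of Theorem 1(b).* Let $\varepsilon$ be the regret, $d=m-1$ and $n'=\lfloor n/2\rfloor$. Give agents $j\le n'$ the types $(y_j/2,\,0)$, with the $y_j$ independent and uniform on $[0,1]^d$. Let $S=\sum_jy_j$. Let $\mathcal F$ denote all the questions together with the answers of these $n'$ agents.

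*Estimating $S$.* Fix $o\le d$ and $t\in[0,n']$. Give $n'$ further agents value $\frac12$ for $o$, value $\frac12+\frac t{2n'}$ for $m$, and value zero for all other outcomes. Any remaining agent has the zero type. Then
$$W(o)=\tfrac12(n'+S_o),\qquad W(m)=\tfrac12(n'+t),$$
and every other outcome has welfare at most $n'/2$.

Let $\varphi(t)$ be the probability that the mechanism assigns to $o$. The function $\varphi$ is determined by $\mathcal F$. Put $e(t)=|\varphi(t)-\mathbb 1[t<S_o]|$. The welfare loss is at least $e(t)|S_o-t|/2$, so for fixed types $\mathbb E_q\,e(t)\le2\varepsilon/|S_o-t|$.

Let $\hat S_o$ be the smallest maximizer of $t\mapsto\int_0^t(2\varphi-1)$ on $[0,n']$, and let $\Delta=|\hat S_o-S_o|$. Comparing the values at $\hat S_o$ and $S_o$ shows that the integral of $e$ between these points is at least $\Delta/2$. If $\Delta\ge R>0$, it follows that
$$\int_{|t-S_o|\ge R/4}\frac{e(t)}{|t-S_o|}\,dt\ \ge\ \frac{\Delta/2-R/4}{\Delta}\ \ge\ \frac14 .$$
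The left side has expectation at most $16\varepsilon/R$. Hence
$$\Pr\big(|\hat S_o-S_o|\ge R\big)\le64\varepsilon/R. \tag{6}$$

*The remaining uncertainty.* Given $\mathcal F$, the $y_j$ are independent and uniform on the sets specified by their answers. Draw conditionally independent copies $y_j'$, with sum $S'$. The bound (6) also holds for $S'$, with the same estimator. Therefore
$$\Pr\big(\|S-S'\|_\infty\ge R\big)\le256\,d\,\varepsilon/R. \tag{7}$$

Let $\ell=\frac12(4k)^{-1/d}\ge\frac18k^{-1/d}$. Each answer contributes at most $(2\ell)^d$ to the probability that $\|y_j-y_j'\|_\infty\le\ell$, so this probability is at most $1/4$. With probability at least $1/2$, at least half of the pairs $(y_j,y'_j)$ are thus more than $\ell$ apart. In that event some coordinate $o$ satisfies
$$\sum_j(y_{jo}-y'_{jo})^2\ge n'\ell^2/(2d).$$

Given the unordered pairs $\{y_j,y_j'\}$, the difference $S_o-S'_o$ is a sum with independent fair signs. By the Paley–Zygmund inequality, its absolute value is at least half its standard deviation with probability at least $3/16$. So for $R=\frac\ell2\sqrt{n'/(2d)}$, the left side of (7) is at least $3/32$. This gives $\varepsilon\ge c\,d^{-3/2}\sqrt n\,k^{-1/d}$. ∎

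## 5 General Objectives

### 5.1 A Partial Revelation Principle

In a *linear environment*, each $\Theta_i\subset\mathbb R^{d_i}$ is compact and convex with nonempty interior, and agent $i$ values outcome $o$ at $\theta_i\cdot\phi_i(o)$. We assume that the feature vectors $\phi_i(o)$ affinely span $\mathbb R^{d_i}$. Equivalently, no change of type shifts the values of all outcomes equally. Combinatorial auctions and public decisions with a status quo of value zero have this form. We write $\phi_ix=\sum_ox(o)\phi_i(o)$, and replace $\theta_i\cdot x$ by $\theta_i\cdot\phi_ix$ in (1).

**Theorem 2** *Fix a linear environment with finitely many outcomes and $d_i\le d$ for all $i$. Let $(X,P)$ be a randomized direct mechanism that is dominant-strategy IC and EPR, with bounded payments. For every $\varepsilon\in(0,1)$ there is an ex post IC, EPR mechanism with at most $C\varepsilon^{-36d^3}$ answers per agent and the following property.*

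*For each profile $\theta$ there is a random profile $\theta'\in\Theta$ with $\|\theta'-\theta\|\le\varepsilon$ such that the expected lottery and payments at $\theta$ are within $\varepsilon$ of $\mathbb EX(\theta')$ and $\mathbb EP(\theta')$. The constant $C$ depends only on the environment and the bound on payments.*

Suppose the designer's objective is $f(o,\theta)+w\sum_ip_i$, and regret is measured against a benchmark $f^*(\theta)$, where $f$ and $f^*$ are continuous in $\theta$. Revenue measured against the full surplus, as in the experiments of [15], is one example.

**Corollary 1** *In a linear environment with such an objective, the infimum of max regret over ex post IC, EPR, $k$-answer mechanisms converges, as $k\to\infty$, to the infimum over dominant-strategy IC, EPR direct mechanisms with bounded payments.*

*Proof.* By Theorem 2 and uniform continuity, the regret of the new mechanism at $\theta$ exceeds the average regret of $(X,P)$ at $\theta'$ by $o(1)$, uniformly in $\theta$. Conversely, a direct mechanism that answers the questions on the agents' behalf inherits IC and EPR. ∎

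### 5.2 Proof of the Principle

We first smooth the given mechanism. We then replace each agent's menu by a finite one that is correct on average. Last, we add up the corrections, each of which has no effect on the other agents' incentives. Throughout, $\delta>0$ is small, and constants are independent of $\delta$.

**Smoothing.** Choose $r>0$ so that each $\Theta_i$ contains a ball of radius $r$. Let the $z_i$ be independent, with smooth densities supported in the concentric balls of radius $r/2$. Put $\theta_i'=(1-\delta)\theta_i+\delta z_i$. This lies in $\Theta_i$ whenever $\theta_i$ lies in the open $(r\delta/2)$-neighborhood $\Theta_i^+$ of $\Theta_i$.

Let $U_i$ be agent $i$'s truthful utility in $(X,P)$. On $\times_i\Theta_i^+$ define
$$\bar X(\theta)=\mathbb EX(\theta'),\qquad V_i(\theta)=\mathbb EU_i(\theta')/(1-\delta).$$
Both are bounded and $O(1/\delta)$-Lipschitz. By IC, $U_i$ is convex in $\theta_i$ with subgradient $\phi_iX$. Hence $V_i$ is convex in $\theta_i$ with gradient $\phi_i\bar X$. By EPR, $V_i\ge0$.

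**Finite menus.** Fix one agent, drop its index, and write $d$ for its dimension. Let $\mathcal V$ be the class of differentiable convex functions on $\Theta^+$ with the bounds just obtained: values and gradients are $O(1)$, and gradients are $O(1/\delta)$-Lipschitz.

**Lemma 4** *There are a random question with $O(\delta^{-36d^3})$ answers, an estimate $\hat\theta(q,s)$, and affine functions $A^V_{q,s}$ for $V\in\mathcal V$, such that for every $\theta\in\Theta$, with $s=s(q,\theta)$:*

1. *$A^V_{q,s}(\theta)\ge A^V_{q,s'}(\theta)$ for every answer $s'$;*
2. *$\|\hat\theta-\theta\|=O(\delta^2)$, $\ \|\nabla A^V_{q,s}-\nabla V(\hat\theta)\|=O(\delta)$ and $|A^V_{q,s}(\theta)-V(\theta)|=O(\delta)$;*
3. *$\mathbb E_q[\nabla A^V_{q,s}-\nabla V(\hat\theta)]=b(\theta)$, where $b$ does not depend on $V$.*

*Proof.* Put $h=\delta^2$ and $\eta=\delta h^{d+3}=\delta^{2d+7}$. Let $\zeta$ be $h$ times a random vector with a fixed smooth, compactly supported density. Let $e=\xi+\zeta$, with $\xi$ independent and uniform on $[0,h]^d$.

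Let $\mathcal A$ be the set of affine functions whose coefficients lie in $\eta\mathbb Z$ and are bounded by a large constant. Then $|\mathcal A|=O(\eta^{-d-1})$. Define
$$N_V=\max\{A\in\mathcal A: A\le V\text{ on }\Theta^+\}.$$
Rounding and lowering tangent planes shows that $0\le V-N_V\le O(\eta)$ on $\Theta^+$.

Suppose $A$ attains this maximum at a point $y$ within $O(h)$ of $\Theta$. The function $V-A$ remains nonnegative after a step of length $h$ from $y$ against its gradient. Hence
$$\|\nabla V(y)-\nabla A\|=O(\eta/h+h/\delta)=O(\delta). \tag{8}$$

Extend $V-N_V$ by zero outside $\Theta^+$, and let $R_V(\theta)=\mathbb E(V-N_V)(\theta+e)$. Since $\zeta$ has a smooth density, the Fourier transform satisfies
$$|\hat R_V(\omega)|=O\big(\eta(1+h\|\omega\|)^{-d-3}\big)=O\big(\delta(1+\|\omega\|)^{-d-3}\big).$$

Let $\Theta$ lie in the open ball of radius $r_1$ about the origin. By Fourier inversion, $R_V$ is an integral of functions $f(a\cdot\theta)$ with weight proportional to $|\hat R_V(\omega)|$. Here $a=\omega/\|\omega\|$, and $f$ is a cosine of frequency $\|\omega\|$. For $|y|\le r_1$,
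$$f(y)=f(-r_1)+f'(-r_1)(y+r_1)+\int_{-r_1}^{r_1}f''(t)(y-t)^+dt.$$
Draw $\omega$ with density proportional to $(1+\|\omega\|)^{-d-1}$, and draw $t$ uniformly from $[-r_1,r_1]$. On the ball we obtain the hinge representation [2, 7]
$$R_V(\theta)=L_V(\theta)+\mathbb E_{\omega,t}\big[c_V(\omega,t)\,(a\cdot\theta-t)^+\big]. \tag{9}$$
Here $L_V$ is affine with coefficients $O(\delta)$, and $|c_V|\le C_1\delta$ for a constant $C_1$ independent of $V$.

The question consists of a uniformly shifted grid of mesh $h$, the vector $\zeta$, a copy $e'$ of $e$, and the pair $(\omega,t)$, all independent. The answer reports three things:

- the grid cell containing $\theta$;
- the weak ordering of the numbers $A(\theta+e')$, for $A\in\mathcal A$;
- whether $a\cdot\theta\ge t$.

The answer is determined by the signs of $O(\eta^{-2d-2})$ affine functions on $\mathbb R^d$. So there are $O(\eta^{-2d(d+1)})=O(\delta^{-36d^3})$ answers. Let $\hat\theta$ be the upper corner of the cell plus $\zeta$. Then $\hat\theta-\theta$ has the law of $e$.

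Now consider the convex function
$$\theta\mapsto N_V(\theta+e')+L_V(\theta)+\big(c_V(\omega,t)+C_1\delta\big)(a\cdot\theta-t)^+ .$$
On each answer $s$, it coincides with the affine minorant $A^V_{q,s}$ obtained by selecting an active piece of $N_V$ and the reported side of the hinge. This gives property 1. Property 2 follows from (8) and the bounds on $V-N_V$, $L_V$ and $c_V$.

Both piecewise linear terms are almost surely differentiable at $\theta$. Differentiating (9) therefore gives
$$\mathbb E\nabla A^V_{q,s}=\mathbb E\nabla N_V(\theta+e)+\nabla R_V(\theta)+b(\theta)=\mathbb E\nabla V(\hat\theta)+b(\theta),$$
where $b(\theta)=C_1\delta\,\mathbb E\big[a\,\mathbb 1[a\cdot\theta\ge t]\big]$. This is property 3. ∎

*Proof of Theorem 2.* Ask each agent an independent question from Lemma 4. Let $A_i$ be the affine function assigned to its answer for $V=V_i(\cdot,\hat\theta_{-i})$. By the spanning assumption, there is a linear map $J_i$ from $\mathbb R^{d_i}$ to the zero-sum vectors of $\mathbb R^O$ such that $\phi_iJ_i$ is the identity.

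Let $x_0$ be the uniform lottery and $\delta'=C_2\delta$. Define
$$x=(1-\delta')\Big[\bar X(\hat\theta)+\sum_jJ_j\big(\nabla A_j-\phi_j\bar X(\hat\theta)\big)\Big]+\delta'x_0,$$
$$p_i=-(1-\delta')A_i(0)-C_3\delta .$$
Every answer is truthful for some type. By property 2, each correction term is thus $O(\delta)$ for all answers. So $x$ is a lottery when $C_2$ is large and $\delta$ is small.

Fix $\theta$, $q_i$ and any answer $s_i$, with the others truthful. For $j\ne i$, condition on all questions except $q_j$. This fixes $\hat\theta_{-j}$. By property 3, the $j$th correction then has mean $J_jb_j(\theta_j)$, whatever $s_i$ is. Agent $i$'s own correction replaces $\phi_i\bar X(\hat\theta)$ by $\nabla A_i$. Its expected utility is consequently
$$(1-\delta')\,\mathbb EA_i(\theta_i)+K_i(\theta)+C_3\delta,$$
where $K_i(\theta)=O(\delta)$ does not depend on $s_i$.

The estimates $\hat\theta_{-i}$ do not depend on $s_i$ either, so property 1 gives ex post IC. Property 2 and $V_i\ge0$ give EPR when $C_3$ is large.

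Under truthful answers, $\|\hat\theta-\theta\|=O(\delta^2)$. The expected lottery is therefore $\mathbb EX(\theta')+O(\delta)$, and agent $i$'s expected utility is $\mathbb EU_i(\theta')+O(\delta)$. Payment is value less utility, and $\|\theta'-\theta\|=O(\delta)$, so the expected payment is $\mathbb EP_i(\theta')+O(\delta)$. Taking $\delta$ to be a small multiple of $\varepsilon$ completes the proof. ∎

## 6 Concluding Remarks

With private random questions, partial revelation is compatible with exact incentives that need no prior over types. For welfare with a fixed number of outcomes, such mechanisms attain the same regret rate as protocols for agents who never lie. For other objectives in linear environments, they approach the full-revelation optimum.

The guarantees have limits. They require risk neutrality, trust in the designer's coins, and agents who do not see one another's questions. Proposition 1 shows that the last requirement cannot simply be dropped. We show that truthful answering is an equilibrium, but we do not exclude other equilibria. Theorem 2 preserves payments only approximately and in expectation, so it need not preserve a no-deficit constraint.

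Several questions remain. The bounds of Theorem 1 differ by a factor polynomial in $m$, which matters when outcomes are combinatorial. The exponent in Theorem 2 is cubic in the dimension, whereas a linear exponent suffices for welfare. Finally, it would be useful to know what can be guaranteed when small groups of agents share their questions.
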